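# Key Dimension and the Limits of Multi-Hop State Souping

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted state souping answers a query from a weighted sum of independently encoded chunk states, with weights computed from short key vectors. A multi-hop query does not identify most of the chunks it needs, so it is natural to read the soup, recompute the weights, and soup again. We ask how much this helps, and how the answer depends on the key dimension. For $n$-hop induction among $C$ random chains, we determine the optimal accuracy up to polylogarithmic factors as a function of the state budget $m$, the key dimension $r$, and the number of soups $R$. Above chance level, narrow keys give $(m/C)^{\lceil (n-R)/2\rceil}$, so each weighting is worth exactly one hop. Keys as wide as the budget give $(m/C)^{\lceil (n-R)/(2R)\rceil}$. Between these extremes, accuracy climbs an explicit staircase in $r$. For a single soup our bounds are tight up to constants whenever accuracy is polynomially above chance. The results follow from a trade-off for pointer chasing with short feedback, and they also apply to iterated top-$m$ dense retrieval.

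## 1 Introduction

A state space model (SSM) can encode the chunks of a context separately, cache the resulting states, and average them when a query arrives. This procedure is known as *state souping* (Pióro et al., 2024; Jafari et al., 2025). Tong et al. (2026) replace the average by a query-dependent weighted sum. They find that accuracy then holds up well as distractors are added, even on multi-hop benchmarks.

Their architecture has two channels of very different sizes. The soup, which carries information from the cache to the model, has about 16.8 million coordinates. The vector that selects the weights, which carries information from the model to the cache, has 128. When the weights are computed once, this vector only has to express the query. If the model may soup again, the vector also has to express what the model learned from earlier soups.

We therefore ask: **how does the best possible multi-hop accuracy depend on the state size, the key dimension, and the number of soups?** We answer this for the induction task of Tong et al., with distractor chains that look like the queried chain. Our contributions are:

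- the optimal accuracy of a single mean, weighted, or sparse soup up to constant factors, with a comparison to sequential encoding on shuffled chunks (Proposition 1),
- our main result, the trade-off between accuracy, budget, key dimension, and number of soups, up to polylogarithmic factors (Proposition 2),
- a bound for multiparty pointer chasing that charges separately for the players' messages and for the feedback they receive (Proposition 4).

## 2 Related work

State composition is studied by Pióro et al. (2024), Jafari et al. (2025), and Liu et al. (2025). Tong et al. (2026) show that a sufficiently wide soup solves multi-hop induction. They also note that sequential encoding can compress favorably ordered chains. They do not bound the accuracy of a soup that is too small to hold its context.

Communication arguments limit function composition in attention (Peng et al., 2024; Sanford et al., 2024), in multi-layer SSMs (Zubić et al., 2026), and in hybrid blocks with several retrieval hops (Eitan et al., 2026). We borrow from this line the simulation of a weighted sum by partial sums. These works bound the size needed for exact or bounded-error computation. We determine how accuracy decays below that size.

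The closest results concern joins and graph streams. Beame et al. (2013) show that a server receiving a $\rho$ fraction of the bits of $n$ random matchings can report, with certainty, an $O(\rho^{\lceil n/2\rceil})$ fraction of the complete paths. Kallaugher et al. (2018) obtain the corresponding vertex-cover exponent for subgraph counting by linear sketches, and observe that sequential sampling can do better. Proposition 1 extends this exponent to models that see the query and may guess the endpoint. For several passes, Assadi and N (2021) prove a space bound for noisy cycle counting that is tight up to a constant in the exponent. They also give an algorithm that samples, chases, and stitches paths, and our wide-key construction is of this kind. In streaming, the whole memory can steer the next pass. We know of no earlier accuracy trade-off for this task with a separate limit on the feedback. Our proof classifies pointers by their posterior probability, an idea related to the fixed coordinates of Mao et al. (2025) and Viola (2025).

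Work on embedding dimension asks which sets of documents one query can select (Weller et al., 2025; Bangachev et al., 2026), or how large node embeddings must be to answer path queries in one step (Shirzad et al., 2026). We use the classical fact that a moment curve can select any small set (Gale, 1963), which Sanford et al. (2023) applied to attention.

## 3 Repeated state souping

Each chunk $x$ is encoded on its own into a state $\mathbf s(x)$ and a key $\mathbf k(x)\in\mathbb R^r$. Given a routing vector $\mathbf u\in\mathbb R^r$ and a weighting function $\sigma$, the soup is

$$\frac{\sum_x \sigma(\mathbf k(x)\cdot\mathbf u)\,\mathbf s(x)}{\sum_x\sigma(\mathbf k(x)\cdot\mathbf u)}.$$

*Sparse* souping restricts both sums to the chunks with the highest scores $\mathbf k(x)\cdot\mathbf u$. Cosine normalization and temperature can be absorbed into $\mathbf k$ and $\mathbf u$.

We call the model that consumes the soup the *reader*, and we give it $R$ rounds. In each round it chooses a routing vector from the query and all earlier soups, and receives a new soup. The cached keys and states never change. The case $R=1$ is the method of Tong et al. (2026).

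## 4 Theory: accuracy and key dimension

### 4.1 Task

Fix $n$ and let $N=(n+1)C$. Arrange the nodes $[N]$ uniformly at random into $C$ chains $a_{c,0},\dots,a_{c,n}$. The context lists the $nC$ pairs $(a_{c,i-1},a_{c,i})$ in uniformly random order, one pair per chunk. The query $q$ is the first node of a uniformly random chain, and the target is the last node of that chain. We write $a_0,\dots,a_n$ for the queried chain and call $(a_{i-1},a_i)$ its *hop* $i$.

*Accuracy* is the probability of returning the target. Guessing achieves $\Theta(1/C)$. Implied constants may depend on $n$ and on the fixed parameters $\kappa$ and $\varepsilon$ below, but not on $C$, $m$, or $r$.

### 4.2 Model

Keys and states are arbitrary functions of the pair. Keys and routing vectors have unlimited precision, and the reader is computationally unrestricted. Fix an integer $\kappa\ge3$, and call an integer of magnitude at most $N^\kappa$ a *word*. We consider four models with budget $m$.

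- **Full weighted souping.** A state consists of $m$ words. The function $\sigma:\mathbb R\to\{0,\dots,N^\kappa\}$ is nondecreasing, for example a rounded and clipped exponential. The reader receives the numerator and denominator of the soup exactly.
- **Sparse souping.** The reader receives any function of the $m$ highest-scoring chunks, with ties broken by a fixed order on pairs. State size and precision are unlimited. This model includes iterated top-$m$ dense retrieval.
- **Mean souping.** This is full souping with $\sigma\equiv1$.
- **Sequential encoding.** A recurrent model with an $m$-word state and an arbitrary update rule reads the chunks and then the query.

Randomness does not help any of these models, since its best outcome can be fixed. Throughout, $r\ge5$ and $m_0\le m\le C$, where $m_0$ is a sufficiently large constant depending on $n$. We write

$$\rho=\frac mC,\qquad \nu=\frac{\min(r,m)}{C}.$$

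### 4.3 One soup

**Proposition 1.** *Fix $\varepsilon>0$ and define $\tau$ by the table below. Whenever $\rho^\tau\ge C^{\varepsilon-1}$, the optimal accuracy is $\Theta(\rho^\tau)$.*

| Model | $\tau$ |
|---|---|
| Mean souping | $\lceil n/2\rceil$ |
| Full weighted or sparse souping, $R=1$ | $\lfloor n/2\rfloor$ |
| Sequential encoding | $1$ |

Appendix A gives the constructions, and Section 4.5 gives the matching limits.

A weighted soup on $n$ hops is therefore as accurate as a mean soup on $n-1$ hops, however large its keys are. For even $n$, weighting improves the optimal accuracy by at most a constant factor. When $m=o(C)$, weighted souping beats sequential encoding at one hop, ties it at two and three hops, and loses from four hops on. This sequential advantage holds even though the chunks are shuffled.

### 4.4 Several soups

To state the main result, we use two kinds of *tiles*. A *plain tile* has size $1$ and value $\rho$. A *tracked tile* of order $j\ge1$ has size $j+R-1$ and value $\min(\nu,\rho^j)$. Let $A_R(h)$ be the largest product of values over collections of tiles with total size at least $h$. A plain tile can be absorbed into a tracked tile without loss, by raising its order. Hence

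$$A_R(h)=\max\Bigg\{\rho^h,\ \max_{\substack{\ell\ge1,\ j_1,\dots,j_\ell\ge1\\ \sum_i (j_i+R-1)\ge h}}\ \prod_{i=1}^{\ell}\min(\nu,\rho^{j_i})\Bigg\}.$$

**Proposition 2.** *Let $1\le R<n$ and $h=\lceil (n-R)/2\rceil$. For both full weighted souping and sparse souping, the optimal accuracy with $R$ rounds is*

$$\Omega\Big(\frac1C+A_R(h)\Big)\qquad\text{and}\qquad O\Big(\frac1C+A_R(h)\log^nC\Big).$$

The construction in Appendix A explains the formula. The reader follows the query for $R$ hops. The remaining hops must be obtained by luck, and each unit of tile size covers two of them.

About a $\rho$ fraction of the nodes are designated in advance as landmarks, and the first soup holds every chunk that touches one. A plain tile is a landmark that happens to lie on the queried chain. A tracked tile is a stretch with $j$ landmarks that the reader finds in the first soup and extends at both ends in each later round. Such a stretch occurs at a given place with probability about $\rho^j$. The reader can follow only about $\min(r,m)$ stretches at once, which caps the probability at $\nu$. Proposition 2 shows that no other encoding improves on this by more than a polylogarithmic factor.

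**Remark 3.** *If $r\le C\rho^h$, then $A_R(h)=\rho^{\lceil (n-R)/2\rceil}$. If $r\ge m$, then $A_R(h)=\rho^{\lceil (n-R)/(2R)\rceil}$.*

In the first case, every tracked tile has value at most $\rho^h$. In the second, a tile of value $\rho^j$ has size at most $jR$, with equality for tracked tiles of order one.

Thus keys of dimension $C\rho^h$, which can be polynomially large, are essentially no better than keys of dimension five. With such keys, $R$ weighted soups perform like one mean soup on $n-R$ hops. Above this threshold, growth alternates with plateaus. For example, $n=10$ and $R=2$ give $A_2(4)=\max\{\rho^4,\min(\nu,\rho^3),\nu^2\}$. With $m=C^{0.8}$, the optimal accuracy is as follows, up to logarithms.

| Key dimension $r$ | $\le C^{0.2}$ | $C^{0.2}$ to $C^{0.4}$ | $C^{0.4}$ to $C^{0.7}$ | $C^{0.7}$ to $C^{0.8}$ | $\ge C^{0.8}$ |
|---|---|---|---|---|---|
| Accuracy | $C^{-0.8}$ | $r/C$ | $C^{-0.6}$ | $(r/C)^2$ | $C^{-0.4}$ |

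### 4.5 Short keys limit feedback

The upper bounds on accuracy come from a communication problem. Players $1,\dots,n$ hold independent uniform permutations $\pi_1,\dots,\pi_n$ of $[C]$. A coordinator holds an independent uniform $q\in[C]$. In each of $R$ rounds, the coordinator broadcasts a message that depends on $q$ and the earlier replies. Each player then replies, seeing only its own permutation and the broadcasts so far. At the end, the coordinator guesses $\pi_n\circ\dots\circ\pi_1(q)$.

**Proposition 4.** *Let $1\le R<n$, and suppose each reply has $O(m\log C)$ bits.*

*(a) If each broadcast has $O(r\log C)$ bits, the success probability is $O\big(1/C+A_R(h)\log^nC\big)$, where $h=\lceil(n-R)/2\rceil$.*

*(b) If $R=1$, the success probability is $O\big(C^{\varepsilon-1}+\rho^{\lfloor n/2\rfloor}\big)$ for every fixed $\varepsilon>0$, whatever the broadcast length.*

Appendix B contains the proof. We now apply it to the four models.

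*Proof of the upper bounds in Propositions 1 and 2.* Condition on the layers $V_i=\{a_{c,i}:c\in[C]\}$. The pairs between consecutive layers form independent uniform bijections $\pi_i$, and $q$ is uniform in $V_0$ and independent of them. The coordinator runs the reader.

For sparse souping, the ranking of all possible pairs is determined by the signs of the at most $N^4$ functions $\mathbf u\mapsto(\mathbf k(x)-\mathbf k(x'))\cdot\mathbf u$. For full souping, all weights are determined by the signs of the at most $N^{\kappa+2}$ functions $\mathbf u\mapsto\mathbf k(x)\cdot\mathbf u-z$, where $z$ ranges over the jumps of $\sigma$. By the standard count of faces in a hyperplane arrangement, $Q$ affine functions on $\mathbb R^r$ have at most $(2Q+1)^r$ sign vectors in $\{-,0,+\}^Q$. The coordinator can therefore broadcast the sign vector in $O(r\log C)$ bits.

Each player replies with its own top $m$ chunks, or with its contributions to the numerator and denominator. This takes $O(m\log C)$ bits, and the replies determine the soup. Proposition 4 now gives the bounds for weighted and sparse souping. The case $n=R=1$ is trivial.

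In mean souping, the replies need no broadcast. Prepend a player with a fresh permutation, broadcast the query, and let this player return its image. Using that image as the reader's query gives a one-round protocol for $n+1$ hops with the same accuracy. Part (b) then gives the exponent $\lfloor (n+1)/2\rfloor=\lceil n/2\rceil$.

For sequential encoding, condition also on $\pi_1,\dots,\pi_{n-1}$ and on the order in which the first nodes of the pairs appear. The state before the query is then a function of $\pi_n$ alone. The target is $\pi_n(a_{n-1})$, where $a_{n-1}$ is uniform and independent of $\pi_n$. The previous paragraph applies with one hop. ∎

## 5 Discussion

Key dimension has almost no effect on the optimal accuracy of a single soup, but it can have a polynomial effect once the weights are recomputed. A large soup can reveal many partial chains, and the reader benefits from extending them only to the extent that its routing vector can name them.

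Our task has no semantic cues that link a query to its later hops. The results therefore do not conflict with the nearly flat accuracy curves of Tong et al. (2026), whose benchmarks can supply such cues. Our constructions concern expressivity: they use an unrestricted reader and, for full souping, a very sharp softmax. The sequential model is also more general than a linear SSM. We have not determined the logarithmic factors in Proposition 2 or the behavior when $n$ grows with $C$, and we have not tested whether trained models show the staircase.

## Appendix A: Constructions

The random choices below are independent of the input and known to the reader. They can be fixed afterwards by averaging. Let $\delta\in(0,1)$ be a small constant depending on $n$. Draw independent uniform $\xi_a\in[0,1]$ for $a\in[N]$, and call $a$ a *landmark* if $\xi_a\le\delta\rho$.

### A.1 Selecting and decoding chunks

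Give each possible pair an *address* in $\{0,\dots,N\}$. The address is $0$ if either node is a landmark. Otherwise it is one of the two nodes, chosen by an independent fair coin.

Let $D=\lfloor (r-1)/2\rfloor\ge2$ and $\phi_z=2\pi z/(N+1)$. A pair with address $z$ receives the key

$$(1,\cos\phi_z,\sin\phi_z,\dots,\cos D\phi_z,\sin D\phi_z),$$

padded with a zero if necessary. For a nonempty set $T$ of at most $D$ addresses, the function

$$-\prod_{z\in T}\big(1-\cos(\phi-\phi_z)\big)$$

is a trigonometric polynomial in $\phi$ of degree at most $D$. Its coefficients form a routing vector that gives score zero to addresses in $T$ and a negative score to all others. All keys have the same norm, so cosine normalization preserves the ranking. We say that the reader *requests* $T$.

If fewer than $m$ chunks have requested addresses, the reader recovers all of them. In sparse souping, they are among the top $m$. In full souping, take $\sigma(y)=\mathbf 1[y\ge0]$. On the finitely many scores that occur, this equals $e^{\gamma y}$ rounded to the nearest integer, for large $\gamma$. Identify pairs with integers $x\in[N^2]$, choose a prime $p\in(N^2,2N^2]$, and set

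$$\mathbf s(x)=(x^j\bmod p)_{j=0}^{m-1}.$$

The numerator of the soup gives the number of selected pairs and their first $m-1$ power sums modulo $p$. Since $m<p$, Newton's identities determine the polynomial whose roots are these pairs. This is a standard decoding method (Eppstein and Goodrich, 2011).

### A.2 Weighted and sparse souping

Guessing gives accuracy $1/N$, so it suffices to achieve $\Omega(A_R(h))$. Fix an optimal collection of tiles. If it contains a tracked tile, we may assume that $r$ exceeds a large constant, since otherwise $A_R(h)\le\nu=O(1/C)$.

**Seeds.** For $1\le j\le n$, a *$j$-seed* is a path $y_0,\dots,y_{2j-2}$ in the context such that $y_2,y_4,\dots,y_{2j-2}$ are landmarks and

$$\xi_{y_0}\le\delta\min(\rho,\nu\rho^{1-j}).$$

In particular, $y_0$ is a landmark. A given path of this length is a $j$-seed with probability $\delta^j\min(\nu,\rho^j)\le\delta\nu$.

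**The reader.** In round 1 the reader requests $\{0,q\}$, which reveals every seed. In round $t\ge2$ it requests address $0$ and those of the following nodes that it has found:

- the node $t-1$ hops after $q$,
- for each seed, the node $t-1$ hops before its first node and the node $t-1$ hops after its last node.

It ignores seeds if the collection has no tracked tile. Finally, it follows the recovered pairs from $q$.

**The queried chain.** Condition on the context and the query. Assign hops $1,\dots,R$ to the query. Lay the tiles consecutively from hop $R+1$, giving $2s$ hops to a tile of size $s$. They reach hop $n$ because $2h\ge n-R$. Discard any tiles that start later. For a tile whose first hop is $i+1$, impose the following requirement.

- If the tile is plain, $a_{i+1}$ is a landmark.
- If it is tracked of order $j$, the path $a_{i+R},\dots,a_{i+R+2j-2}$ is a $j$-seed.

If the seed of the last tile would run past $a_n$, lower its order until it fits. If $i+R>n$, use the $1$-seed $a_n$ instead. Neither change lowers $\min(\nu,\rho^j)$.

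We also impose requirements on the coins. Each hop assigned to the query must choose its left node. Each hop of a tracked tile outside the seed must choose the node nearer the seed. The landmark and seed requirements involve at most $n$ nodes, all distinct. All requirements therefore hold together with probability at least $(\delta/2)^nA_R(h)$.

Suppose they hold, and that every round stays within the limits of Section A.1. Round 1 recovers hop 1, the hops of all plain tiles, and all hops in or adjacent to a seed. By induction, after round $t$ the reader has hops $1,\dots,t$ and every hop of a tracked tile within $t$ hops of its seed. After round $R$ it has the whole chain.

**The budget.** Let $X$ be the number of chunks with address $0$, and let $S$ be the number of seeds followed. A round requests at most $2+2S$ addresses. Each nonzero address belongs to at most two chunks, so a round selects at most $X+4S+2$ chunks.

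The queried chain contributes $O(1)$ to $X$ and to $S$. The contributions of the other chains are independent of the requirements, and their expectations are at most $2n\delta m$ and $n(n+1)\delta\min(r,m)$ respectively. For small $\delta$, Markov's inequality bounds them by $m/4$ and $\min(r,m)/16$ with probability at least $1/2$. Every round then selects fewer than $m$ chunks and requests at most $D$ addresses. This uses $m\ge m_0$ and, if seeds are followed, that $r$ is large.

This proves the lower bound in Proposition 2. Since $A_1(h)=\rho^h$, taking $R=1$ also gives the weighted and sparse lower bounds in Proposition 1. For $n=1$ the collection of tiles is empty. ∎

### A.3 Mean souping and sequential encoding

For mean souping, use the power-sum state for pairs with address $0$ and the zero state for all other pairs. The reader succeeds if $a_1,a_3,a_5,\dots$ are landmarks and $X<m$. By the same Markov bound, this has probability at least $\frac12(\delta\rho)^{\lceil n/2\rceil}$.

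The sequential model stores up to $m$ pairs. It stores a pair when its first node is either a landmark or the second node of a stored pair. With probability $\delta\rho/n!$, the query is a landmark and its hops arrive in order. Every stored pair lies in a chain that contains a landmark. The number of pairs in the other such chains is independent of that event and has expectation at most $n(n+1)\delta m$. The memory therefore suffices with conditional probability at least $1/2$. ∎

## Appendix B: Proof of Proposition 4

We first show that beating chance requires every hop of the queried chain to become likely under the coordinator's posterior. We then bound how many chains can have this property on a given interval of hops. Finally, we show that these bounds multiply over suitably chosen intervals.

### B.1 Exposed pairs

Assume the protocol is deterministic, with $B$-bit replies and $B'$-bit broadcasts. Define the replies arbitrarily on broadcast sequences that never occur. Let $\Pi_i$ be the matrix with entries $\Pi_i(a,a')=\mathbf 1[\pi_i(a)=a']$, and let $J$ be the $C\times C$ matrix with all entries $1/C$. Matrix inequalities are entrywise.

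Let $\mathcal F_t$ consist of $q$ and the replies from the first $t$ rounds. It determines the broadcasts through round $t+1$. Let $\Gamma_i^t$ be the set of permutations that give the same replies as $\pi_i$ to the first $t$ broadcasts. Fixing $\mathcal F_t$ imposes a separate constraint on each permutation. Hence, given $\mathcal F_t$, the $\pi_i$ are independent and uniform on the sets $\Gamma_i^t$.

Let $P_i^t$ be the average of the permutation matrices in $\Gamma_i^t$. It is doubly stochastic, and $P_i^0=J$.

Fix $\lambda\ge256$. For player $i$, call $(a,a')$ *exposed by time $t$* if $P_i^s(a,a')>\lambda/C$ for some $s\le t$. Write

$$\Pi_i=K_i^t+U_i^t,$$

where $K_i^t$ keeps the entries exposed by time $t$ and $U_i^t$ keeps the rest. Both matrices are functions of $\pi_i$ and the first $t$ broadcasts only. The exposed set is determined by $\mathcal F_t$, so

$$\mathbb E[U_i^t\mid\mathcal F_t]\le\lambda J,\qquad \mathbb E[U_i^0\mid\mathcal F_0]=J.\tag{1}$$

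**Lemma 5.** *The probability that the guess is correct while some hop of the queried chain is unexposed at time $R$ is at most $n\lambda/C$.*

*Proof.* Condition on $\mathcal F_R$, which fixes $q$ and the guess $y$. By independence and (1), the probability that $y$ is correct and hop $i$ is unexposed is at most the $(q,y)$ entry of

$$P_1^R\cdots P_{i-1}^R\,(\lambda J)\,P_{i+1}^R\cdots P_n^R=\lambda J.$$

Summing over $i$ gives the claim. ∎

### B.2 Counting exposed paths

For an interval $I\subseteq[n]$, let $\psi(I)=\lceil|I|/2\rceil$. Let $Y_I$ be the sum of the entries of the ordered product $\prod_{i\in I}K_i^R$. This is the number of chains whose hops in $I$ are all exposed. Put

$$L=RB+\log_2C,\qquad \beta=\frac{3RL}{C\log_2\lambda},\qquad \eta=\frac{RB'+\log_2C}{C},\qquad \theta_I=\min\{\beta,\ 2\beta^{\psi(I)}+\eta\}.$$

**Lemma 6.** *The event $\mathcal G$ that $Y_I\le C\theta_I$ for every nonempty interval $I$ has probability at least $1-(2nR+n^2)/C$.*

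*Proof.* We first bound the number of exposed pairs of a single player. Each reply splits $\Gamma_i^{t-1}$ into at most $2^B$ parts, so

$$\mathbb E\big[\,|\Gamma_i^{t-1}|/|\Gamma_i^t|\ \big|\ \mathcal F_{t-1}\big]\le2^B.$$

Thus $\mathbb E[C!/|\Gamma_i^t|]\le2^{RB}$. By Markov's inequality, $|\Gamma_i^t|\ge2^{-L}C!$ except with probability $1/C$. Condition on an $\mathcal F_t$ for which this holds.

Let $Z$ be the set of positions where $P_i^t>\lambda/C$. Let $X$ be the number of pairs of $\pi_i$ in $Z$, and let $\mu=\mathbb E[X\mid\mathcal F_t]\ge\lambda|Z|/C$. A uniform permutation contains $\ell\le C$ specified pairs with probability at most $(C-\ell)!/C!\le(e/C)^\ell$. Expanding $\lambda^X=\sum_\ell(\lambda-1)^\ell\binom X\ell$ and comparing with the uniform distribution gives

$$\mathbb E[\lambda^X\mid\mathcal F_t]\le2^L\exp(e\lambda|Z|/C)\le2^Le^{e\mu}.$$

Jensen's inequality now gives $\mu\ln\lambda\le L\ln2+e\mu$. Since $\ln\lambda\ge2e$, we obtain $e\mu\le L\ln2$, and hence $\mathbb E[\lambda^X\mid\mathcal F_t]\le2^{2L}$. Therefore $X\le3L/\log_2\lambda$ except with probability $2^{-L}\le1/C$.

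A union bound over $i$ and $t$ shows that, except with probability $2nR/C$, every $K_i^R$ has at most $C\beta$ nonzero entries. In that case $Y_I\le C\beta$ for every $I$.

For the second bound, fix an interval $I$ and an arbitrary broadcast sequence. Compute the matrices $K_i^R$ from this sequence, whether or not the protocol would produce it. Each is now a function of $\pi_i$ alone. Let $\psi=\psi(I)$, and condition on the permutations in the $\psi$ odd positions of $I$. Suppose that each of their matrices has at most $C\beta$ nonzero entries.

The permutations between these positions remain independent and uniform. Each sends any $\ell$ distinct nodes into a given set of at most $C\beta$ nodes with probability at most $\beta^\ell$. Starting from $\ell$ exposed pairs in the first position and crossing $\psi-1$ such permutations, we get

$$\mathbb E\binom{Y_I}{\ell}\le\frac{(C\beta)^\ell}{\ell!}\,\beta^{\ell(\psi-1)},\qquad\text{so}\qquad \mathbb E\,2^{Y_I}\le\exp(C\beta^\psi)\le2^{2C\beta^\psi}.$$

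Hence the probability that the size bounds hold and yet $Y_I>2C\beta^\psi+C\eta$ is at most $2^{-C\eta}=2^{-RB'}/C$. A union bound over the $2^{RB'}$ sequences and at most $n^2$ intervals covers the sequence that actually occurs. ∎

### B.3 Multiplying over intervals

A *pattern* is a sequence $(t_1,\dots,t_n)\in[R]^n$, extended by $t_0=0$ and $t_{n+1}=\infty$. The queried chain *has* this pattern if each hop $i$ is first exposed at time $t_i$.

For a nonempty interval $I=\{i,\dots,j\}$, let $t(I)=\max(t_i,\dots,t_j)$. Call $I$ *walled* if

$$t(I)\le\min(t_{i-1},t_{j+1}).$$

Its *walls* are hop $i-1$ and, if $j<n$, hop $j+1$. A walled interval never contains hop 1, so its left wall always exists. A family of walled intervals is *separated* if its members are pairwise disjoint and nonadjacent. Two members may share a wall.

**Lemma 7.** *Fix a pattern and a separated family $\mathcal I$ of walled intervals. The probability that $\mathcal G$ holds and the queried chain has this pattern is at most $\lambda^n\prod_{I\in\mathcal I}\theta_I$. If $R=1$, the factor $\lambda^n$ can be omitted.*

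*Proof.* Form a product of nonnegative matrices, in the order of the hops, as follows.

- An interval $I\in\mathcal I$ contributes one factor $W_I$. This equals $\prod_{i\in I}K_i^{t(I)}$ if the entries of that product sum to at most $C\theta_I$, and is zero otherwise.
- A wall $j$ contributes $U_j^{s_j-1}$, where $s_j$ is the largest $t(I)$ among the members of $\mathcal I$ adjacent to $j$.
- Every other hop $j$ contributes $\Pi_j$.

Multiply on the left by $\mathbf e_q^\top$ and on the right by the all-ones vector $\mathbf 1$. On the event in the lemma, the result is $1$. Indeed, $\mathcal G$ prevents any $W_I$ from being set to zero, and $t_j\ge s_j$ for every wall $j$, so the queried chain survives in every factor.

Let $\Phi_t$ be the expectation of this scalar after replacing by $J$ every $W_I$ with $t(I)>t$ and every wall factor with $s_j>t$. The probability we want is at most $\Phi_R$. Also $\Phi_0=1$, because only stochastic matrices remain.

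To compare $\Phi_t$ with $\Phi_{t-1}$, condition on $\mathcal F_{t-1}$. This fixes $q$ and the first $t$ broadcasts. Each factor in $\Phi_t$ is then a function of its own permutations, so the factors are independent. By (1), a wall factor with $s_j=t$ has conditional mean at most $\lambda J$. Replacing it by $J$ therefore costs a factor of at most $\lambda$, and costs nothing when $t=1$.

After these replacements, every $W_I$ with $t(I)=t$ has $J$ on its left, and $J$ or $\mathbf 1$ on its right. The bound on its entry sum gives

$$JW_IJ\le\theta_IJ=\theta_IJ^3,\qquad JW_I\mathbf 1\le\theta_I\mathbf 1=\theta_IJ^2\mathbf 1.$$

Replacing $W_I$ by $J$ thus costs a factor of at most $\theta_I$. Taking expectations,

$$\Phi_t\le\lambda^{\#\{j\,:\,s_j=t\}}\Big(\prod_{I:\,t(I)=t}\theta_I\Big)\Phi_{t-1},$$

with no power of $\lambda$ when $t=1$. Iterating from $t=R$ down to $t=1$ proves the lemma. ∎

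### B.4 Choosing the intervals

Define the *cost* of a family $\mathcal I$ to be $\prod_{I\in\mathcal I}\max(\nu,\rho^{\psi(I)})$.

**Lemma 8.** *Every pattern admits a separated family of walled intervals with cost at most $A_R(h)$.*

*Proof.* Define $A_t$ as in Section 4.4, with $t$ in place of $R$ and with $A_t(0)=1$. The function $A_t$ is nonincreasing, and joining two collections of tiles gives

$$A_t(g)\,A_t(g')\le A_t(g+g').\tag{2}$$

We prove the following claim by induction on $t$: *every walled interval $I$ with $t(I)\le t$ contains a separated family of walled intervals with cost at most $A_t(\psi(I))$.* Note that deleting any hops of time $t$ from such an interval leaves pieces that are walled and separated.

Number the positions of $I$ from 1, so that $\psi(I)$ counts its odd positions. Delete the hops of time $t$ in even positions. Every remaining piece starts in an odd position, so the values of $\psi$ on the pieces sum to $\psi(I)$. By (2), it suffices to treat one piece. We may therefore assume that time $t$ occurs only in odd positions of $I$. Let $g=\psi(I)$.

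If $g=1$, the family $\{I\}$ has cost $\max(\nu,\rho)=\rho\le A_t(1)$. This settles the base case $t=1$, in which $I$ has no even positions.

Now let $t\ge2$ and $g\ge2$. We compare two families.

1. The family $\{I\}$ has cost $\max(\nu,\rho^g)$.
2. Alternatively, delete all hops of time $t$. The even positions survive. There are at least $g-1$ of them and no two are adjacent, so the values of $\psi$ on the pieces sum to at least $g-1$. Induction and (2) give a family of cost at most $A_{t-1}(g-1)$.

Suppose an optimal collection for $A_{t-1}(g-1)$ contains a tracked tile. That tile gains one unit of size when $t-1$ is replaced by $t$. Hence $A_{t-1}(g-1)\le A_t(g)$, and the second family suffices.

Otherwise $A_{t-1}(g-1)=\rho^{g-1}$, and the cheaper family has cost at most

$$\min\{\max(\nu,\rho^g),\ \rho^{g-1}\}=\max\{\rho^g,\ \min(\nu,\rho^{g-1})\}.$$

The first term on the right is the value of $g$ plain tiles. The second is the value of one tracked tile of order $g-1$, whose size is $g+t-2\ge g$. Both are at most $A_t(g)$, which proves the claim.

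Finally, delete from $[n]$ every hop whose time strictly exceeds all earlier times. There are at most $R$ such hops, and hop 1 is among them. Each remaining piece is preceded by a time at least as large as any of its own, and is followed by a larger one, so it is walled. The pieces have total length at least $n-R$, so their values of $\psi$ sum to at least $h$. Apply the claim with $t=R$ to each piece and use (2). ∎

### B.5 Completing the proof

For part (a), take $\lambda=256$. Then $\beta=O(\rho\log C)$ and $\eta=O((r/C)\log C)$, so

$$\theta_I\le2\beta^{\psi(I)}+\min(\beta,\eta)=O\big(\log^{\psi(I)}C\big)\cdot\max(\nu,\rho^{\psi(I)}).$$

The values of $\psi$ in a separated family sum to at most $n$. By Lemmas 7 and 8, each of the $R^n$ patterns occurs together with $\mathcal G$ with probability $O(A_R(h)\log^nC)$. By Lemmas 5 and 6, all other correct guesses have total probability $O(1/C)$.

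For part (b), take $\lambda=\max(256,C^\varepsilon)$, so that $\beta=O(\rho)$. The only pattern is $(1,\dots,1)$. The singletons $\{2\},\{4\},\dots$ form a separated family of $\lfloor n/2\rfloor$ walled intervals. Lemmas 5, 6, and 7 bound the success probability by

$$\frac{n\lambda+2n+n^2}{C}+\beta^{\lfloor n/2\rfloor}=O\big(C^{\varepsilon-1}+\rho^{\lfloor n/2\rfloor}\big).\qquad ∎$$
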